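# Convex Prophet Inequalities on a Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gambler buys one unit of a divisible good from suppliers who arrive online with independent random convex costs. In expectation, the gambler may pay arbitrarily more than a prophet. We ask instead how often the gambler can meet a given budget. Our bounds hold for all non-negative continuous convex costs that vanish at zero, whatever their range and however many suppliers there are.

If the prophet meets a budget $B$ with probability $P$, then for $0<\delta\le1$ the gambler can meet $(1+\delta)B$ with probability $\Omega(\delta^7P/\ln(e/P))$. The dependence on $P$ is optimal up to a factor $\ln\ln(1/P)$, and no guarantee exists for $\delta=0$. In the worst case, the budget factor needed to reach probability $P-\epsilon$ is $e\ln(1/\epsilon)\pm O(\ln\ln(1/\epsilon))$. For polynomial costs of degree at most $p$ with non-negative coefficients, the worst-case factor needed to reach $P$ itself is $\ln p\pm O(\ln\ln p)$, and it is below $1.18$ for quadratics.

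### Keywords

Prophet inequality, online procurement, convex costs, value at risk, resource augmentation

## 1. INTRODUCTION

Consider a utility that must cover a known load by contracting with generators as they appear. Each generator reveals a convex cost function, drawn from a known distribution, and its contract is signed before the next one is seen. This is the model of Qin, Rajagopal, Vardi and Wierman [1], who compare the buyer's expected cost with that of a prophet. Their ratios for the costs $a_ix^p$ grow without bound as the range of the coefficients widens. A utility, however, often works to a budget. If hindsight would meet that budget with probability $P$, how often can it be met online, and how much does a margin help?

With linear costs the question is empty: the gambler accepts the first affordable supplier, and succeeds exactly when the prophet does. Under general convex costs, the gambler must split the budget among suppliers without knowing the prophet's marginal price. That price can range over any number of scales, and the slightest shortfall in quantity can be ruinous. We show that independence nevertheless gives guarantees in three regimes:

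(i) any fixed margin recovers $P$ up to a logarithmic factor (Section 3, our main result);

(ii) a large margin recovers $P$ up to an exponentially small error (Section 4);

(iii) for polynomials with non-negative coefficients, a margin depending only on the degree recovers all of $P$, even without independence (Section 5).

Work on cost prophet inequalities has concentrated on expectations, where no universal ratio exists even for linear costs [2]. Positive results restrict the distributions [3], bound their support [4, 5], or allow several selections [6]. For independent linear costs with coefficients in $[\ell,u]$, the ratio is $\Theta(\sqrt{u/\ell})$ [4]. With divisible goods and concave rewards, half of the prophet's expected reward is attainable [7], but this does not control the chance of reaching a full target. The probability of reaching a target online has been optimized by dynamic programming for fading channels [8]. Budget augmentation for reaching a target appears in [9], with a different objective.

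The closest results concern catching the best of a sequence of indivisible items with $k$ picks [10, 11]. In particular, Har-Peled, Harb and Livanos [12] obtain an error of $e^{-k/e+o(k)}$ by choosing a threshold that balances two Poisson tails. Section 4 carries their idea, and their exponent, over to convex procurement. Section 3 needs a different argument, because an additive error says nothing when the margin or $P$ is small. We know of no earlier bound of that kind.

## 2. MODEL AND PRELIMINARIES

Supplier $i\in[n]$ has a continuous convex cost $c_i:[0,1]\to[0,\infty)$ with $c_i(0)=0$. Such a cost is non-decreasing. The $c_i$ are independent, with known distributions. The prophet pays

$$\mathrm{OPT}=\min\Big\{\sum_i c_i(x_i):\ \sum_i x_i=1,\ x\ge0\Big\}.$$

A policy $\pi$ chooses $x_i\ge0$ after seeing $c_1,\dots,c_i$, subject to $\sum_ix_i=1$, and pays $\mathrm{ALG}^\pi=\sum_ic_i(x_i)$. For $B>0$ we compare

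$$F(B)=\Pr[\mathrm{OPT}\le B]\qquad\text{and}\qquad G(B)=\sup_\pi\Pr[\mathrm{ALG}^\pi\le B].$$

The policy may depend on the budget. Randomization does not change $G$, since the random seed can be fixed.

We describe policies by *orders* $y_i$. The gambler buys the smaller of $y_i$ and the outstanding demand, except that the last supplier provides all that remains. If the orders lie in $[0,1]$ and sum to at least $1$, then $\mathrm{ALG}\le\sum_ic_i(y_i)$.

### 2.1 Prices

Replacing each $c_i(x)$ by $c_i(x)+\eta x^2$ raises the cost of every allocation by at most $\eta$. This will let us assume strict convexity. For $\lambda\in[0,\infty)$, let $x_i(\lambda)$ then be the unique minimizer of $c_i(x)-\lambda x$ on $[0,1]$. Put

$$x_i(\infty)=1,\qquad T_i(\lambda)=c_i(x_i(\lambda)).$$

Both $x_i$ and $T_i$ are continuous and non-decreasing on $[0,\infty]$, and vanish at $0$. The *prophet's price* $\Lambda$ is the least $\lambda$ with $\sum_ix_i(\lambda)=1$. The allocation $(x_i(\Lambda))_i$ is optimal, so $\mathrm{OPT}=\sum_iT_i(\Lambda)$.

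### 2.2 Offers

Our hard instances have finitely many outcomes, and several use *offers*. The offer $(\sigma,a)$ sells up to $\sigma$ units at unit price $a$. Formally, it is the cost $ax+M(x-\sigma)^+$ with $M$ large.

At any fixed budget, $F$ and $G$ equal their values under hard capacities once $M$ is large enough. Indeed, deterministic policies form a compact finite-dimensional set. If a sequence of policies meets the budget on a fixed set of outcomes as $M\to\infty$, a limit policy meets it on that set without exceeding any capacity. The same argument applies to the prophet. We therefore treat capacities as hard.

## 3. BUDGET PROPHET INEQUALITIES

We begin with a gambler whose budget is only slightly larger than the prophet's.

**THEOREM 1.** *There is an absolute constant $\kappa>0$ such that, for every instance, every $B$ with $P=F(B)>0$, and every $\delta\in(0,1]$,*

$$G\big((1+\delta)B\big)\ \ge\ \kappa\,\delta^7\,\frac{P}{\ln(e/P)}.$$

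**THEOREM 2.** *(a) For every $C\ge1$ and integer $m\ge4$, there is an instance with $F(1)=P=m^{1-m}$ and*

$$G(C)\ \le\ \frac{2C+1}{m}\,P\ \le\ (2C+1)\,\frac{P\ln\ln(1/P)}{\ln(1/P)}.$$

*(b) For every $\delta\ge0$ and $\epsilon>0$, there is a two-supplier instance with $F(1)=1$ and $G(1+\delta)\le\delta+\epsilon$.*

Thus, as $P\to0$, every fixed margin loses a factor $(\ln(1/P))^{1+o(1)}$ in the worst case. We leave open the factor $\ln\ln(1/P)$ and the best power of $\delta$. We make no claim about the time needed to compute the policy in Theorem 1.

The proof constructs a short list of prices, one of which is often nearly as good as $\Lambda$. The obstacle is that many suppliers may be willing to sell just above $\Lambda$. Independence makes such a coincidence unlikely, but conditioning on the prophet's success destroys independence. We restore it by covering the success event with product events, in the manner of the rectangle covers of communication complexity [13].

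**LEMMA 1.** *Let $U,V$ be independent real random variables and $J\ge1$ an integer. There are $J$ events of the form $\{U\in A\}\cap\{V\in I\}$ that cover $\{U+V\ge1\}$ up to probability $2^{-J}$, and whose probabilities sum to at most $2\Pr[U+V\ge1]$.*

*Proof.* Let $\phi(v)=\Pr[U\ge1-v]$. For $j\in[J]$, put

$$I_j=\{v:2^{-j}<\phi(v)\le2^{1-j}\},\qquad A_j=\bigcup_{v\in I_j}[1-v,\infty).$$

The union is nested, so $\Pr[U\in A_j]\le2^{1-j}$. Hence $\sum_j\Pr[U\in A_j]\Pr[V\in I_j]\le2\,\mathbb E\phi(V)=2\Pr[U+V\ge1]$. The uncovered probability is $\mathbb E[\phi(V)\mathbf 1\{\phi(V)\le2^{-J}\}]\le2^{-J}$. ∎

*Proof of Theorem 1.* Scale so that $B=1$. It suffices to treat strictly convex costs. For general costs, perturb with $\eta=\delta/4$ and apply that case with budget $1+\eta$ and margin $\delta/2$. Since $P/\ln(e/P)$ is increasing, this changes only $\kappa$. Put $\gamma=\delta/4$.

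*Step 1: a budget at which $F$ grows slowly.* Let $b_0=1$ and $b_{j+1}=b_j+2^{-j}\gamma$. Since $F\le1$, there is a first $j$ with $F(b_{j+1})\le4F(b_j)$, and it satisfies $F(b_j)\ge4^jP$. With $b=b_j$ and $h=2^{-j}\gamma$, we have

$$b+h\le1+2\gamma,\qquad F(b+h)\le4F(b),\qquad h^2F(b)\ge\gamma^2P.\tag{1}$$

Let $E=\{\mathrm{OPT}\le b\}$.

*Step 2: good prices.* For $\lambda\ge\Lambda$, define

$$d_i(\lambda)=T_i(\lambda)-T_i(\Lambda),\qquad g(\lambda)=\min_j\sum_{i\ne j}d_i(\lambda).$$

Call $\lambda$ *good* if $\lambda\ge\Lambda$ and $g(\lambda)\le\gamma$. A good price overspends by at most $\gamma$ once a single supplier is set aside. The good prices form an interval $[\Lambda,\Lambda^+]$, and either $\Lambda^+=\infty$ or $g(\Lambda^+)=\gamma$.

Call $S\subseteq[n]$ *balanced* for an outcome if $\Lambda^+=\infty$, or if the weights $d_i(\Lambda^+)$ sum to at least $\gamma/4$ on each of $S$ and $S^c$. We claim that a uniformly random $S$ is balanced with probability at least $1/4$.

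Suppose $\Lambda^+<\infty$, and place the weights one at a time into the lighter of two groups. The group totals differ by at most the largest weight, so both are at least $g(\Lambda^+)/2=\gamma/2$. With probability at least $1/2$, the set $S$ receives at least half the weight of the first group. Independently, the same holds for $S^c$ and the second group. This proves the claim.

By averaging, we can fix a deterministic $S$ for which

$$E^*=E\cap\{S\text{ is balanced}\}\quad\text{satisfies}\quad\Pr[E^*]\ge F(b)/4.\tag{2}$$

*Step 3: a cover by rectangles.* A *rectangle* is the intersection of an event determined by the suppliers in $S$ with one determined by those in $S^c$. Let $X_S(u)$ be the largest quantity that a budget $u$ buys from $S$. Put $m=\lceil b/h\rceil\le2/h$ and

$$E_k=\{X_S(kh)+X_{S^c}(b+h-kh)\ge1\},\qquad k\in[m].$$

If $E$ holds and the prophet spends between $(k-1)h$ and $kh$ on $S$, then $E_k$ holds. So these events cover $E$. Also, $E_k$ implies $\mathrm{OPT}\le b+h$, so $\Pr[E_k]\le4F(b)$.

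Apply Lemma 1 to each $E_k$ with $J=\lceil\log_2(16m/F(b))\rceil$, and discard null events. We obtain at most $mJ$ rectangles. They cover $E$ up to probability $F(b)/16$, and their probabilities sum to at most $8mF(b)$.

*Step 4: a list of prices.* Let $Z_S(\lambda)=\min\{2,\sum_{i\in S}T_i(\lambda)\}$, define $Z_{S^c}$ likewise, and put $w=\gamma^2/(4096m)$.

Fix one of the rectangles $R$. By continuity, there are at most $2/w+2$ prices $0=\lambda_0<\dots<\lambda_t=\infty$ such that $\mathbb E[Z_S(\lambda)\mid R]$ rises by at most $w$ between consecutive ones. Write $\Delta_l$ for the increment over $[\lambda_{l-1},\lambda_l]$. Conditionally on $R$, the two sets of suppliers are independent. Therefore

$$\mathbb E\Big[\sum_l\Delta_lZ_S\cdot\Delta_lZ_{S^c}\ \Big|\ R\Big]\le w\sum_l\mathbb E[\Delta_lZ_{S^c}\mid R]\le2w.\tag{3}$$

Suppose that $E^*\cap R$ holds and none of these prices is good. Then $\Lambda^+<\infty$, and $[\Lambda,\Lambda^+]$ lies between two consecutive prices. Both $Z_S$ and $Z_{S^c}$ rise by at least $\gamma/4$ on this interval, because $S$ is balanced and their values at $\Lambda$ are at most $b\le3/2$. The sum inside the expectation in (3) is then at least $\gamma^2/16$. By Markov's inequality, this has probability at most $32w\Pr[R]/\gamma^2$. The total over all rectangles is at most $F(b)/16$.

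Let $\mathcal L$ consist of the prices from all rectangles. By (2) and Step 3,

$$\Pr[E\text{ holds and }\mathcal L\text{ contains a good price}]\ge\frac{F(b)}8,\qquad|\mathcal L|=O\Big(\frac J{h^2\gamma^2}\Big).\tag{4}$$

*Step 5: the policy.* Let $N=\lceil2/\gamma\rceil$. Draw $\lambda\in\mathcal L$ and $r,k\in\{0,\dots,N\}$ uniformly and independently. Call supplier $i$ *large* if $T_i(\lambda)>\gamma$. From the $r$-th large supplier, if there is one, order the greatest quantity that costs at most $k\gamma$. From every other supplier, order $x_i(\lambda)$. When $r=0$, no exception is made.

Suppose that $E$ holds and $\lambda$ is good. Let $j$ attain the minimum defining $g(\lambda)$, so that

$$\sum_{i\ne j}T_i(\lambda)\le b-T_j(\Lambda)+\gamma.$$

If $j$ is not large, take $r=0$. Otherwise, let $r$ be its rank among the large suppliers, which is at most $b/\gamma+2\le N$, and let $k=\lceil T_j(\Lambda)/\gamma\rceil\le N$. In both cases each order is at least $x_i(\Lambda)$, and the orders cost at most $b+2\gamma\le1+\delta$. By (1) and (4),

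$$G(1+\delta)\ge\frac{F(b)}{8|\mathcal L|(N+1)^2}=\Omega\Big(\frac{h^2F(b)\gamma^4}{J}\Big)=\Omega\Big(\frac{\gamma^6P}{J}\Big).$$

Finally, (1) gives $m/F(b)\le2/(\gamma^2P)$, so $J=O(\gamma^{-1}\ln(e/P))$. ∎

*Proof of Theorem 2.* (a) Let $z_i=5^{i-m-1}$ for $i\in[m]$. Then $2\sum_{i<j}z_i<z_j/2$ and $2\sum_iz_i<1/2$. With probability $1/m$, supplier $i$ is *free* and offers $(2z_i,0)$. Otherwise it offers $(z_i,1/z_i)$. A final supplier has type $j\in[m]$ with probability $m^{-j}$, and then offers $(1-z_j-2\sum_{i>j}z_i,\,0)$. With the remaining probability it offers nothing.

Let $A_j$ be the event that the final supplier has type $j$ and suppliers $j+1,\dots,m$ are free. These events are disjoint, and each has probability $m^{-m}$. On $A_j$, the prophet buys $z_j$ from supplier $j$, gets the rest for free, and pays at most $1$.

Outside these events, total capacity is below $1$. This is clear if the final supplier offers nothing. If it has type $j$, capacity is at most $1-z_j-z_{j+1}+2\sum_{i\le j}z_i<1$. Hence $F(1)=m^{1-m}$.

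On $A_j$, the first $j$ suppliers must deliver $z_j$, so supplier $j$ must deliver at least $z_j/2$. Success therefore requires the following event $W_j$: either supplier $j$ is free, or it is paid at least $1/2$ and total spending through stage $j$ is at most $C$. The event $W_j$ is independent of $A_j$, and $\sum_j\Pr[W_j]\le1+2C$. So $G(C)\le(2C+1)m^{-m}$. The second inequality in (a) follows from $\ln(1/P)=(m-1)\ln m\ge m$.

(b) Take an integer $m\ge2/\epsilon$. The first supplier offers $(1/m,m)$. The second offers $(1-j/m^2,\,1-j/m)$, with $j$ uniform in $[m]$. Spending $j/m$ on the first supplier shows that $\mathrm{OPT}\le1$. A gambler who spends $s\in[0,1]$ there needs $s\ge j/m$, and pays at least $s+1-(j+1)/m$ in total. Success thus requires $j\le ms\le j+1+m\delta$, which holds for at most $m\delta+2$ values of $j$. ∎

Note that independence cannot be dropped from Theorem 1. Conditioning the instance in (a) on $\mathrm{OPT}\le1$ gives correlated costs with $F(1)=1$ and $G(C)\le(2C+1)/m$.

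## 4. A SIMPLE PRICING ALGORITHM

With a larger budget $CB$, the gambler need not guess. For strictly convex costs, the policy CAPPED PRICE fixes one price $\lambda$ and orders from supplier $i$ the greatest $x\le x_i(\lambda)$ with $c_i(x)\le B$. The price is set so that the orders cost $CB/e$ in expectation. If no price costs that much, it uses $\lambda=\infty$.

**THEOREM 3.** *For every instance, every $B>0$ and every $C\ge1$,*

$$G(CB)\ge F(B)-(C+1)e^{-C/e}.$$

**THEOREM 4.** *For every $C\ge1$, there is an instance with $F(1)=1$ and*

$$G(C)\le1-\frac{e^{-C/e}}{3C^{3/2}}.$$

Together, these show that the least factor guaranteeing $G(CB)\ge F(B)-\epsilon$ on all instances is $e\ln(1/\epsilon)\pm O(\ln\ln(1/\epsilon))$ as $\epsilon\to0$.

*Proof of Theorem 3.* The bound is trivial for $1\le C\le e$, so let $C>e$. It is continuous in $C$, so letting $\eta\to0$ in Section 2.1 reduces the claim to strictly convex costs. Scale so that $B=1$.

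The orders of CAPPED PRICE cost $Y=\sum_i\min\{T_i(\lambda),1\}$. This is a sum of independent $[0,1]$-valued variables with mean $\mu\le C/e$, so $\mathbb Ee^{sY}\le\exp(\mu(e^s-1))$ for all real $s$. Taking $s=1$ gives

$$\Pr[Y>C]\le e^{-C+\mu(e-1)}\le e^{-C/e}.$$

Suppose that $\mathrm{OPT}\le1$. If $\Lambda\le\lambda$, every order is at least $x_i(\Lambda)$, and the gambler succeeds unless $Y>C$. If $\Lambda>\lambda$, then $Y\le\mathrm{OPT}\le1$. This second case requires $\lambda<\infty$, and hence $\mu=C/e$. Taking $s=-\ln\mu$ then gives $\Pr[Y\le1]\le e\mu e^{-\mu}=Ce^{-C/e}$. Adding the two bounds completes the proof. ∎

*Proof of Theorem 4.* We embed the problem of catching the last success with $k=\lfloor C\rfloor$ picks [10, 11]. Choose $K>2$ so that $\rho=1-1/(K-1)$ satisfies $(k+1)\rho>C$. For a large integer $d$, index the suppliers by $0,\dots,kd$, and put $s_i=K^{i-kd}$ and $\omega=1/(ed)$.

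A *costly* supplier $i$ offers $(s_i,1/s_i)$, and a *free* one offers $(s_i-s_{i-1},0)$. Supplier $0$ is costly, and each other supplier is costly with probability $\omega/(1+\omega)$. Identify an outcome with its set $Y\subseteq[kd]$ of costly suppliers. Its probability is

$$(1+\omega)^{-kd}\omega^{|Y|}\ge e^{-k/e}\omega^{|Y|}.\tag{5}$$

Let $j$ be the last costly supplier. The later suppliers offer exactly $1-s_j$ for free, so $\mathrm{OPT}\le1$. The earlier ones can deliver at most $s_j/(K-1)$, so a successful gambler pays supplier $j$ at least $\rho$.

Call a $k$-set $\{i_1<\dots<i_k\}\subseteq[kd]$ *late* if $i_l>(l-1)d$ for every $l$. At least $\binom{kd}{k}/k$ sets are late, by the usual cycle-lemma argument. To see this, split $[kd]$ into $k$ blocks of length $d$, and let $n_l$ count the elements in block $l$. A set is late exactly when all partial sums of $n_l-1$ are non-positive. Rotating the blocks to start just after a maximal partial sum achieves this.

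Fix a deterministic policy and a late set, and put $i_0=0$. The policy cannot pay $\rho$ to each of $i_0,\dots,i_k$ within budget. So at some $i_l$ it either pays less than $\rho$ or has exceeded $C$. By causality, it fails on the outcome $\{i_1,\dots,i_l\}$. With $r=k-l$, the number of late sets that begin with this outcome is at most

$$\binom{(r+1)d}{r}\le d^r\frac{(r+1)^r}{r!}=d^r\prod_{t=1}^r\Big(1+\frac1t\Big)^t\le\omega^{l-k}.$$

Consequently,

$$\sum_{\text{failed }Y}\omega^{|Y|}\ \ge\ \frac{\omega^k}{k}\binom{kd}{k}.$$

As $d\to\infty$, the right side tends to $(k/e)^k/(k\cdot k!)\ge1/(ek^{3/2})$. By (5), for large $d$ every policy fails with probability at least $e^{-k/e}/(3k^{3/2})\ge e^{-C/e}/(3C^{3/2})$. ∎

## 5. NO LOSS OF PROBABILITY

We now ask for a factor $C$ such that $G(CB)\ge F(B)$ always holds. This is a competitive ratio for quantiles of the cost, such as its median or its value at risk. By Theorem 4, no finite factor serves all convex costs.

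For the costs $a_ix^p$ of [1], with $a_i>0$ and $p>1$, the factor is $1$. Order $y_i=(B/a_i)^{1/(p-1)}$, so that each purchase up to $y_i$ has average price at most $B$. Since $\mathrm{OPT}=(\sum_ia_i^{-1/(p-1)})^{-(p-1)}$, these orders sum to at least $1$ exactly when $\mathrm{OPT}\le B$. This is consistent with the large ratios in [1], because each budget uses its own policy.

Mixing degrees changes the answer. Call a cost *$p$-polynomial* if it has the form $\sum_{r=1}^pa_rx^r$ with all $a_r\ge0$.

**THEOREM 5.** *For each integer $p\ge2$ there is a constant $\Gamma_p\le\frac p{p-1}\ln p$, with $\Gamma_2<1.18$, such that the following holds. On $p$-polynomial costs, a deterministic policy that does not use the distributions pays at most $\Gamma_pB$ whenever $\mathrm{OPT}\le B$. In particular, $G(\Gamma_pB)\ge F(B)$.*

**THEOREM 6.** *There is an absolute constant $\kappa'$ such that, for all large $p$ and every $\alpha\in(0,1]$, some instance with independent $p$-polynomial costs and some budget $B$ satisfy*

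$$F(B)=\alpha,\qquad G\big((\ln p-\kappa'\ln\ln p)B\big)<\alpha.$$

For quadratics, the best factor is at least $1.09$. Let $c_1(x)=\frac54x$, and let $c_2(x)$ be $x$ or $\frac{25}{16}x^2$ with equal probability. Then $\mathrm{OPT}=1$ on both outcomes. A gambler who leaves $y$ for the second supplier pays $\frac54(1-y)+\max\{y,\frac{25}{16}y^2\}\ge1.09$ on one of them.

*Proof of Theorem 5.* Scale so that $B=1$, and put $q=p/(p-1)$. Extend the polynomials to $[0,\infty)$, and define

$$c_i^*(\lambda)=\sup_{x\ge0}\{\lambda x-c_i(x)\}\in[0,\infty],\qquad h_i(\lambda)=c_i^*(\lambda)/\lambda^q.$$

Substituting $x=\lambda^{q-1}y$ gives

$$h_i(\lambda)=\sup_{y\ge0}\Big\{y-\sum_ra_{ir}y^r\lambda^{(r-p)/(p-1)}\Big\},$$

so $h_i$ is non-decreasing. Let $H(\theta)=(\theta-1)/\theta^q$, which increases from $0$ on $[1,p]$. If $\mathrm{OPT}\le1$, inserting the optimal allocation into the suprema gives $\sum_ih_i\ge H$.

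The policy divides $H$ among the suppliers as they arrive. On $[1,p]$, put $R_0=H$ and

$$R_i(\theta)=\sup_{1\le s\le\theta}\big(R_{i-1}(s)-h_i(s)\big)^+,\qquad N_i=R_{i-1}-R_i.$$

Clearly $N_i\le h_i$. Since $h_i$ is non-decreasing, induction gives, for $\theta\le\theta'$,

$$0\le R_i(\theta')-R_i(\theta)\le R_{i-1}(\theta')-R_{i-1}(\theta).$$

Thus $R_i$ and $N_i$ are continuous, non-decreasing, and zero at $1$. If $\mathrm{OPT}\le1$, a second induction, again using the monotonicity of the $h_l$, gives $R_i\le\sum_{l>i}h_l$. In that case $R_n=0$ and $\sum_iN_i=H$.

Let $w(\theta)=q(p\theta)^{q-1}$ and $W(\theta)=\int_1^\theta w\,dH$. On $[1,p]$ we have

$$W(\theta)\ge w(1)H(\theta)\ge q(1-1/\theta).\tag{6}$$

Hence $W(\Theta)=1$ for some $\Theta\le p$. The policy orders

$$y_i=\int_1^\Theta w\,dN_i.$$

These orders sum to $1$ whenever $\mathrm{OPT}\le1$.

To bound their cost, observe that $\lambda\mapsto w(\theta)(\lambda-\theta)$ is the tangent to $\lambda^q$ at $p\theta$. So $w(\theta)(\lambda-\theta)\le\lambda^q\mathbf 1\{\theta\le\lambda\}$ for $\lambda\ge0$. Integrating and using $N_i\le h_i$ yields

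$$\lambda y_i-\int_1^\Theta\theta w\,dN_i\le c_i^*(\lambda).$$

At $\lambda=c_i'(y_i)$, the right side equals $\lambda y_i-c_i(y_i)$. Hence $c_i(y_i)\le\int_1^\Theta\theta w\,dN_i$. By (6), when $\mathrm{OPT}\le1$ the total cost is at most

$$\Gamma_p:=\int_1^\Theta\theta\,dW=1+\int_1^\Theta(1-W)\,d\theta\le1+\int_1^p\Big(1-q+\frac q\theta\Big)d\theta=q\ln p.$$

For $p=2$ we have $W(\theta)=8(1-1/\theta)-4\ln\theta$ and $W(1.454)>1$. So $\Theta<1.454$, and $\Gamma_2=8\ln\Theta-4(\Theta-1)<1.18$. ∎

*Proof of Theorem 6.* We use steadily improving prices that may stop at any time, as in one-way trading [14], and generate them with independent polynomial costs.

Write $\langle\sigma,a\rangle$ for the cost $ax+(x/\sigma)^p/p$, and put $\tau=2(\ln p)/p$. For large $p$, a payment of at most $\ln p$ buys at most $(p\ln p)^{1/p}\sigma\le(1+\tau)\sigma$ from such a supplier.

Let $\beta=1/\ln p$ and $s_i=(\tau/\beta)(1+\beta)^i$, and let $m$ be the largest index with $s_m\le\beta/8$. Then

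$$\sum_{i=0}^ms_i\le\tfrac14,\qquad m=O(\ln^2p),\qquad m\beta\ge\ln p-O(\ln\ln p).$$

A *costly* supplier $i\in\{0,\dots,m\}$ has cost $\langle s_i,1/s_i\rangle$, and a *cheap* one has cost $\langle s_i-s_{i-1},0\rangle$. Supplier $0$ is costly, and each of $1,\dots,m$ is costly with probability $1/2$. A final supplier is *available* with probability $\alpha$, and then has cost $\langle1-s_m,0\rangle$. Otherwise its cost is $px$.

If the final supplier is unavailable, no allocation costs at most $\ln p$. Within that budget, the others deliver at most $1/2$, and the remainder costs at least $p/2$. If it is available, the prophet buys $s_j$ from the last costly supplier $j$ and the nominal amount $\sigma$ from each later one. This costs at most $B:=1+(m+2)/p$. So $F(B)=\alpha$.

Suppose that $G(B')\ge\alpha$ for some $B'\le\ln p$. There are finitely many outcomes, so some deterministic policy meets $B'$ on every outcome where the final supplier is available. Let $x_0,\dots,x_m$ be its purchases when suppliers $0,\dots,m$ are all costly.

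After stage $j$, suppliers $j+1,\dots,m$ might all be cheap. Together with the final supplier, they would then deliver at most $(1+\tau)(1-s_j)$. Therefore

$$\sum_{i\le j}x_i\ge s_j-\tau\ge(1-\beta)s_j.$$

Summation by parts now gives

$$B'\ge\sum_{i=0}^m\frac{x_i}{s_i}\ge\sum_{j<m}(1-\beta)s_j\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)=\frac{1-\beta}{1+\beta}\,m\beta\ge\ln p-O(\ln\ln p).$$

Since $B=1+O(p^{-1}\ln^2p)$, the theorem follows. ∎
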